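\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\F}{\mathcal F}
\newcommand{\Err}{\mathcal E}
\newcommand{\dto}{\stackrel{d}{\to}}

\title{Necessary and Sufficient Conditions for the Normal Limit of a Bayes-Motivated Quadratic Form in High-Dimensional Mean Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Xu and Zhou derived from a Bayes factor a two-sample statistic that divides each squared mean difference by a sample variance plus a prior scale $k$. They studied its normal limit for Gaussian data whose dimension $p$ is proportional to the sample size $n$. We determine exactly when this limit holds, under both the null and the alternative. Gaussianity is replaced by a bound on the kurtosis of linear projections, and neither the growth of $p$ nor the correlation structure is restricted in advance. Four explicit conditions are necessary and sufficient for normality. Three of them are necessary and sufficient for a weighted chi-square approximation. For Gaussian data the characterization needs no side assumption. For example, when the eigenvalues of the covariance matrix are bounded above and below, the null limit is standard normal if and only if $p\to\infty$ and $p=o\{n^2(1+k)^2\}$. We also obtain a power formula that is uniform over all mean differences and, for equal sample sizes, a distribution-free shift of the null limit at the critical dimension.
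\end{abstract}

\section{Introduction}\label{sec:intro}

Whether two groups share a mean is one of the first questions asked of a multivariate data set, and the variables often outnumber the observations. Given independent $p$-variate samples of sizes $n_1,n_2$ with means $\mu_1,\mu_2$ and covariance matrix $\Sigma$, the problem is to test
\begin{equation}
H_0:\mu_1=\mu_2\quad\text{against}\quad H_1:\mu_1\ne\mu_2 .
\end{equation}
Put $n=n_1+n_2$, $n_0=n_1n_2/n$ and $\delta=\mu_1-\mu_2$. Let $D$ be the difference of the sample means, $S_{n,1},S_{n,2}$ the sample covariance matrices, and $S_n$ the pooled one. The test of \citet{hotelling} inverts $S_n$, which is impossible when $p>n-2$. Up to scaling, \citet{bs} and \citet{cq} used instead
\begin{equation}\label{eq:bscq}
n_0D^\top D-\tr(S_n)\qquad\text{and}\qquad n_0D^\top D-n_0\tr(S_{n,1}/n_1+S_{n,2}/n_2),
\end{equation}
respectively. \citet{wx} found all null limit laws of the second statistic, for arbitrary covariance matrices, under a fourth-moment condition.

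Both statistics are dominated by the variables with the largest variances. \citet{sd} therefore considered $n_0D^\top\{\diag(S_n)\}^{-1}D$. This approach was carried over to a non-normal linear model by \citet{s09}, to unequal covariance matrices by \citet{skk}, and to non-normal limits by \citet{zzz}. The estimated weights create a bias that accumulates over the coordinates. \citet{fzwz} explained the need to correct it, and allowed dimensions between the square and the cube of $n$. As far as we know, the limit theorems for these full-sample weights give sufficient conditions only, and they assume Gaussian data or a linear model with essentially independent components.

Another approach changes the statistic, estimating each weight without the observations that it multiplies \citep{pa,fs}. \citet{sz} recently justified such statistics for arbitrary correlations and sub-Gaussian marginals, with $p$ growing exponentially in a power of $n$. Their Proposition~4(c) also shows that full-sample weights fail for independent Gaussian coordinates when $p/n^2\to\infty$. These results do not decide for which populations full-sample weights can be used.

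That question arises directly for tests built from Bayes factors. Following \citet{zoh} and \citet{jx}, \citet{hxz} arrived at
\begin{equation}\label{eq:T}
T_n=n_0D^\top\Lambda_nD-\tr(U_n),\qquad \Lambda_n=\{\diag(S_n)+kI_p\}^{-1},\quad U_n=\Lambda_nS_n .
\end{equation}
Let $\Lambda=\{\diag(\Sigma)+kI_p\}^{-1}$ and $U=\Lambda\Sigma$. Their main result, Theorem~4, asserts for Gaussian samples that
\begin{equation}\label{eq:clt}
\frac{T_n-n_0\delta^\top\Lambda\delta}{\sqrt{2\tr(U^2)}}\dto N(0,1)
\end{equation}
provided that
\begin{equation}\label{eq:hxz}
\tr(U^4)=o[\{\tr(U^2)\}^2]\qquad\text{and}\qquad n_0\delta^\top\Lambda\Sigma\Lambda\delta=o\{\tr(U^2)\}.
\end{equation}
The lemmas behind that theorem also require $p/n\to c_1\in(0,\infty)$, $n_1/n\to c_2\in(0,1)$, marginal variances bounded above and below, and positive finite limits of $\tr(U^r)/p$ for $r\le4$. Under $H_1$ they need one more hypothesis, on the random quantity $\delta^\top(\Lambda_n-\Lambda)\delta$. Spherical and more general distributions are left open in that paper.

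We give necessary and sufficient conditions for \eqref{eq:clt}. The result covers Gaussian errors, independent-component models, and elliptical laws with bounded kurtosis, and it assumes no model for the dependence between coordinates. It shows that the admissible dimension is much larger than $O(n)$, that the limit can fail for spherical data even when $p\asymp n$, and that \eqref{eq:hxz} alone is not sufficient for Gaussian data. The proof compares the pooled variances with variances that ignore the group labels. Weights of this second kind were used for exact Gaussian tests by \citet{lauter}. Here they split the effect of estimating $\Lambda$ into terms that are centered under permutation and terms that are nonnegative. Neither can cancel the other, and this yields necessity.

Section~\ref{sec:model} describes the model and decomposes the statistic. Section~\ref{sec:main} treats the variance estimator, the main theorem and the power, followed by the Gaussian case and the critical dimension. Section~\ref{sec:ex} gives examples and Section~\ref{sec:conc} concludes. The assumptions are listed in Appendix~\ref{app:A}, and the proofs are in Appendix~\ref{app:B}.

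\section{The quadratic form obtained from the Bayes factor}\label{sec:model}

With a Gaussian likelihood, flat priors on the means and inverse Wishart priors with scale matrix $(n-2)kI_p$, the Bayes factor of \citet{hxz} increases with $n_0D^\top(S_n+kI_p)^{-1}D$. Keeping only the diagonal of $S_n$ and centering gives \eqref{eq:T}. We study this statistic in the location model
\[
X_{1,i}=\mu_1+\varepsilon_i\quad(i\le n_1),\qquad X_{2,i}=\mu_2+\varepsilon_{n_1+i}\quad(i\le n_2),
\]
where $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d.\ with mean zero and covariance matrix $\Sigma$. The diagonal of $\Sigma$ is positive, but $\Sigma$ may be singular. The dimension, the error law, $\delta$ and $k\ge0$ may all depend on $n$, and limits are taken as $n\to\infty$. The value $k=0$ gives the weights of \citet{sd}.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm. The symbol $\lesssim$ denotes an inequality that holds for all large $n$, up to a factor depending only on the constant $\kappa$ of Appendix~\ref{app:A} and on fixed exponents. The letter $c$ denotes a positive constant of the same kind.

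Standardize the errors and the shift by
\[
x_i=\Lambda^{1/2}\varepsilon_i,\qquad \theta=\sqrt{n_0}\,\Lambda^{1/2}\delta,\qquad Q=\Cov(x_1)=\Lambda^{1/2}\Sigma\Lambda^{1/2}.
\]
The matrices $Q$ and $U$ have the same eigenvalues and the same diagonal entries $u_j=\Sigma_{jj}/(\Sigma_{jj}+k)\in(0,1]$. Put
\[
\tau^2=\tr(U^2)=\|Q\|_F^2,\qquad B=\frac1n\sum_{j=1}^pu_j^2,\qquad b=\frac{|\theta|^2}{n},\qquad Y_n=T_n-|\theta|^2 .
\]
Then \eqref{eq:clt} reads $Y_n/(\sqrt2\tau)\dto N(0,1)$.

Let $a_i=\sqrt{n_0}/n_1$ for $i\le n_1$ and $a_i=-\sqrt{n_0}/n_2$ otherwise, so that $\sum a_i=0$ and $\sum a_i^2=1$. Put $Z=\sum_ia_ix_i$. For the numbers $x_{1j},\dots,x_{nj}$, let $s_{1j},s_{2j}$ be the sample variances in the two groups, $s_j$ the pooled variance, $v_j$ the sample variance of all $n$ values, and $m_j=n^{-1}\sum_ix_{ij}^2$. Define
\[
V_j=s_j+1-u_j,\qquad W_j=v_j+1-u_j,\qquad w_j=W_j^{-1}-1 .
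\]
Since $(n-1)v_j=(n-2)s_j+Z_j^2$, we have
\begin{equation}\label{eq:VW}
T_n=\sum_j\frac{(Z_j+\theta_j)^2-s_j}{V_j},\qquad
\frac1{V_j}-\frac1{W_j}=\frac{Z_j^2-s_j}{(n-1)V_jW_j}.
\end{equation}
Let $\F$ be the $\sigma$-field generated by the unordered collection $\{x_1,\dots,x_n\}$. Conditioning on $\F$ means averaging over the $n!$ orderings, and each $W_j$ is $\F$-measurable.

Next let $C_j=Z_j^2-n_0(s_{1j}/n_1+s_{2j}/n_2)$. The sum $T_0=\sum_jC_j$ is the Chen--Qin statistic in \eqref{eq:bscq}, computed from the $x_i$. Let $J_g$ be the average of $x_i^\top x_{i'}$ over distinct $i,i'$ in group $g$. Direct calculation gives
\begin{gather}
Z_j^2-s_j=C_j+\beta(s_{1j}-s_{2j}),\qquad \beta=\frac{(n-1)(n_2-n_1)}{n(n-2)}\in[-1,1],\label{eq:beta}\\
\sum_j(s_{1j}-s_{2j})=n_0^{-1/2}\sum_ia_i|x_i|^2-(J_1-J_2).\label{eq:J}
\end{gather}
Two scalar summaries of each observation will matter:
\begin{equation}\label{eq:etaxi}
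\eta_i=\beta n_0^{-1/2}|x_i|^2+2\theta^\top x_i,\qquad \xi_i=\frac1n\sum_j\theta_j^2(x_{ij}^2-u_j).
\end{equation}
Combining \eqref{eq:VW}--\eqref{eq:J} with $V_j^{-1}-1=-(s_j-u_j)+(V_j-1)^2/V_j$ gives the exact identity
\begin{equation}\label{eq:dec}
Y_n=T_0+L+H+N+R+R_\theta+\Err,
\end{equation}
where
\begin{align*}
L&=\sum_ia_i\eta_i, & N&=\sum_jw_j(Z_j^2-s_j+2\theta_jZ_j)-\beta(J_1-J_2),\\
H&=-\sum_i\xi_i, & \Err&=\sum_j\theta_j^2(m_j-s_j)+2\sum_j\theta_jZ_j(V_j^{-1}-W_j^{-1}),\\
R&=\sum_j\frac{(Z_j^2-s_j)^2}{(n-1)V_jW_j}, & R_\theta&=\sum_j\theta_j^2\frac{(V_j-1)^2}{V_j}.
\end{align*}
The terms $H$, $R_\theta$ and $\Err$ vanish under $H_0$.

\section{Limit theory of the test statistic}\label{sec:main}

The test of \citet{hxz} rejects $H_0$ when $T_{\rm BF,1}\ge z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, where
\[
T_{\rm BF,1}=\frac{T_n}{\sqrt{2\hat\tau^2}},\qquad \hat\tau^2=\tr(U_n^2)-\frac{\{\tr(U_n)\}^2}{n-2}.
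\]

\subsection{Ratio consistency and asymptotic normality}

Without weights, this type of variance estimator is known to be biased for non-normal data \citep{hy}. The first result says exactly when the weighted version is ratio consistent.

\begin{proposition}\label{prop:var}
Let Assumptions~\ref{A1}--\ref{A3} hold and $B=o(\tau)$. Put $\zeta_i=|x_i|^2-n^{-1}\sum_t|x_t|^2$ and $\psi^2=n^{-2}\sum_i\zeta_i^2$. Then $\hat\tau^2=(\tau^2+\psi^2)\{1+o_P(1)\}$. Moreover, $\hat\tau^2/\tau^2\to1$ in probability if and only if
\begin{equation}\label{eq:V}
E\min\Big\{n,\ \frac{(|x_1|^2-|x_2|^2)^2}{n\tau^2}\Big\}\to0 .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{pf:var}. Condition \eqref{eq:V} holds whenever $\Var(\varepsilon_1^\top\Lambda\varepsilon_1)=o(n\tau^2)$.

We turn to the numerator. The $\xi_i$ are centered and satisfy $\xi_i\ge-b$. With $\phi(y)=e^{-y}-1+y$, we measure the size of $H$ by
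\[
\rho=\min\{r\ge b:\ nE\phi(\xi_1/r)\le1\},
\]
and we set $\rho=0$ if $\theta=0$. The next two lemmas, proved in Appendices~\ref{pf:N} and~\ref{pf:R}, control the remainders in \eqref{eq:dec} for every $p$.

\begin{lemma}\label{lem:N}
Under Assumptions~\ref{A1}--\ref{A3}, $E(N\mid\F)=0$ and
\[
E\big\{E(N^2\mid\F)^{1/2}\big\}\lesssim \frac{\tau}{\sqrt n}+B+\sqrt{(\tau+\rho)(B+b)} .
\]
Furthermore, $\|\Err\|_{4/3}\lesssim B+b$ and $E\Err=o(B+b)$.
\end{lemma}

\begin{lemma}\label{lem:R}
Under Assumptions~\ref{A1}--\ref{A3}, $ER\lesssim B$, $ER_\theta\lesssim b$, and $P(R\ge cB)\ge1/6$ for large $n$. Under Assumption~\ref{A4}(b), also $P(R_\theta\ge cb)\ge1/6$ for large $n$.
\end{lemma}

With $\eta_i$ and $\xi_i$ as in \eqref{eq:etaxi}, consider the conditions
\begin{align}
&\tr(U^4)=o(\tau^4),\tag{C1}\label{C1}\\
&\textstyle\sum_ju_j^2(1+\theta_j^2)=o(n\tau),\tag{C2}\label{C2}\\
&E\min\{n,\ (\eta_1-\eta_2)^2/\tau^2\}\to0,\tag{C3}\label{C3}\\
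&nE\min\{|\xi_1|/\tau,\ \xi_1^2/\tau^2\}\to0.\tag{C4}\label{C4}
\end{align}
Let $G=\sum_r\gamma_r(g_r^2-1)$, where the $\gamma_r$ are the eigenvalues of $U$ and the $g_r$ are independent $N(0,1)$ variables.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{A1}--\ref{A4}, the following statements hold under both $H_0$ and $H_1$.
\begin{enumerate}
\item The normal limit
\[
\frac{n_0D^\top\Lambda_nD-\tr(U_n)-n_0\delta^\top\Lambda\delta}{\sqrt{2\tr(U^2)}}\dto N(0,1)
\]
holds if and only if \eqref{C1}--\eqref{C4} hold.
\item $\sup_t|P(Y_n\le t)-P(G\le t)|\to0$ if and only if \eqref{C2}--\eqref{C4} hold.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:main}.

\begin{remark}\label{rem:cond}
Under $H_0$, Assumption~\ref{A4} and \eqref{C4} hold trivially. Condition \eqref{C3} then holds if $n_1=n_2$ or if \eqref{eq:V} holds, and it is equivalent to \eqref{eq:V} when $\liminf|n_1-n_2|/n>0$. Condition \eqref{C2} becomes $B=o(\tau)$. Since $\sum_ju_j^2\le\min(p,\tau^2)\le\tau\sqrt p$, it holds for every $\Sigma$ and $k$ when $p=o(n^2)$.

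Under $H_1$, suppose that $n_1=n_2$ or that \eqref{eq:V} holds. Then \eqref{C3} is equivalent to the second condition in \eqref{eq:hxz}, which is $\theta^\top Q\theta=o(\tau^2)$. This follows from Lemma~\ref{lem:L}(c), because the sample variance of the $\theta^\top x_i$ is ratio consistent under Assumption~\ref{A1}. Finally, $\|\xi_1\|_2\le\sqrt\kappa\,b$, so \eqref{C4} holds whenever $n_0\delta^\top\Lambda\delta=o(\sqrt n\,\tau)$.
\end{remark}

The power formula in Corollary~5 of \citet{hxz} turns out to need no condition on $\delta$.

\begin{corollary}\label{cor:power}
Let Assumptions~\ref{A1}--\ref{A3}, \eqref{C1} and \eqref{eq:V} hold, and let $B=o(\tau)$. For fixed $\alpha\in(0,1)$,
\[
\sup_{\delta\in\mathbb R^p}\left|P_\delta(T_{\rm BF,1}\ge z_{1-\alpha})-\Phi\Big(-z_{1-\alpha}+\frac{n_0\delta^\top\Lambda\delta}{\sqrt{2\tr(U^2)}}\Big)\right|\to0 .
\]
\end{corollary}

\subsection{Gaussian samples}

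In the model of \citet{hxz}, all of our side assumptions can be removed.

\begin{theorem}\label{thm:gauss}
Let the errors be Gaussian and $n\to\infty$, with $n_1,n_2\ge1$, $p$, $\Sigma$, $\delta$ and $k\ge0$ otherwise arbitrary. Then \eqref{eq:clt} holds if and only if both conditions in \eqref{eq:hxz} hold and
\begin{equation}\label{eq:gauss}
\sum_ju_j^2(1+\theta_j^2)=o(n\tau),\qquad \sum_{j,l}\theta_j^2\theta_l^2Q_{jl}^2=o(n\tau^2).
\end{equation}
\end{theorem}

\subsection{Bias at the critical dimension}

When \eqref{C2} fails in a balanced design, the null law is shifted. To first order the shift depends on the population only through its marginal variances.

\begin{theorem}\label{thm:crit}
Let $H_0$ and Assumptions~\ref{A1} and~\ref{A3} hold, with $n_1=n_2$. Suppose that the variables $\varepsilon_{1j}^4/\Sigma_{jj}^2$ are uniformly integrable over $n$ and $j$. Then
\[
T_n=T_0+2B+o_P(\tau+B).
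\]
In particular, if \eqref{C1} holds and $B/\tau\to\ell<\infty$, then $T_n/(\sqrt2\tau)\dto N(\sqrt2\,\ell,1)$. If $B/\tau\to\infty$, then $T_n/\tau\to\infty$ in probability.
\end{theorem}

The last three results are proved in Appendices~\ref{pf:power}--\ref{pf:crit}.

\section{Examples}\label{sec:ex}

\subsection{The dimension and the choice of $k$}

Let $H_0$ and Assumptions~\ref{A2} and~\ref{A3} hold. Suppose that $\varepsilon_1$ is a linear transformation of independent standardized variables with bounded fourth moments. Then Assumption~\ref{A1} holds and $\Var(|x_1|^2)=O(\tau^2)$, which gives \eqref{eq:V}. If the eigenvalues of $\Sigma$ are bounded above and below, then $u_j\asymp(1+k)^{-1}$ and $\tau\asymp\sqrt p/(1+k)$. By Theorem~\ref{thm:main}, \eqref{eq:clt} holds if and only if
\[
p\to\infty\qquad\text{and}\qquad p=o\{n^2(1+k)^2\}.
\]
A prior scale $k\gg\sqrt p/n$ therefore preserves the normal limit however fast $p$ grows. For Gaussian data with $\Sigma=I_p$, $k=1$, $n_1=n_2$ and $p=n^2$, the conditions \eqref{eq:hxz} hold, but Theorem~\ref{thm:crit} gives the limit $N(1/\sqrt2,1)$.

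\subsection{Spherical errors}

Let $\varepsilon_i=r_ig_i$, where $g_i\sim N_p(0,I_p)$ and the scalar $r_i$ is independent of $g_i$. Suppose that $r_i$ has a fixed law with $Er_i^2=1$ and $\Var(r_i^2)=\nu\in(0,\infty)$. A standardized multivariate $t$ law with more than four degrees of freedom is an example. Take $H_0$, $k=1$, $p/n\to c_1\in(0,\infty)$ and $n_1/n\to c_2\in(0,1)$. Assumptions~\ref{A1}--\ref{A4}, \eqref{C1} and \eqref{C2} hold.

Here $\tau^2=p/4$, and $|x_i|^2-pr_i^2/2$ has $L^2$ norm $O(\sqrt p)$. Hence $\psi^2/\tau^2\to c_1\nu$ in probability, and \eqref{eq:V} fails. If $c_2\ne1/2$, then \eqref{C3} fails and \eqref{eq:clt} is false. If $n_1=n_2$, then \eqref{eq:clt} is true, but $T_{\rm BF,1}\dto N\{0,(1+c_1\nu)^{-1}\}$ by Proposition~\ref{prop:var}.

\subsection{A shift along a direction of small variance}

Take Gaussian data with $p=n$, $n_1=n_2$, $k=1$ and $\delta=(1,-1,0,\dots,0)^\top$. Let $\Sigma$ be the identity except that $\Sigma_{12}=\Sigma_{21}=1-n^{-2}$. Then $\tau^2\sim n/4$ and $\theta^\top Q\theta\to0$, and all five numbered assumptions of \citet{hxz} hold. However, $\sum_{j,l}\theta_j^2\theta_l^2Q_{jl}^2\sim n^2/64$, so \eqref{eq:clt} fails by Theorem~\ref{thm:gauss}. The extra hypothesis in their Lemma~2 thus cannot be omitted from their Theorem~4. The power formula remains valid in this example, by Corollary~\ref{cor:power}.

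\section{Conclusion}\label{sec:conc}

We have characterized the normal limit of the Bayes-motivated quadratic form without Gaussianity or proportional growth. The limit can fail in exactly four ways: through a dominant eigenvalue, through the accumulated bias of the weights, through a group contrast in the scores $\eta_i$, or through the fluctuation of the weights on the shifted coordinates.

The two samples were assumed to share one error law, and for non-Gaussian data their sizes were assumed comparable. We have not obtained a characterization without these restrictions. Convergence rates and the small-sample version of the statistic in \citet{hxz} are also not treated.

\appendix

\section{Assumptions and useful results}\label{app:A}

\subsection{Assumptions}

The constant $\kappa\ge3$ does not depend on $n$.
\begin{enumerate}
\item\label{A1} $E(v^\top\varepsilon_1)^4\le\kappa(v^\top\Sigma v)^2$ for all $v\in\mathbb R^p$.
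\item\label{A2} $\min(n_1,n_2)\ge n/\kappa$.
\item\label{A3} Either (a) $k>0$ and $\log(1+\max_j\Sigma_{jj}/k)=o(n)$, or (b) each $\varepsilon_{1j}/\sqrt{\Sigma_{jj}}$ has a density bounded by $\kappa$.
\item\label{A4} Either (a) $\delta^\top\Lambda\delta=o(\tau)$, or (b) Assumption~\ref{A3}(b) holds and $k\le\kappa\min_j\Sigma_{jj}$.
\end{enumerate}

\begin{remark}\label{rem:ass}
By the spectral theorem and Minkowski's inequality, Assumption~\ref{A1} gives $E(x_1^\top Mx_1)^2\le\kappa(Ex_1^\top Mx_1)^2$ for every positive semidefinite $M$. This is the moment condition of \citet{wx}. Assumption~\ref{A3} only keeps the denominators away from zero, and version (a) allows discrete data. Assumption~\ref{A4}(a) allows any signal-to-noise ratio $n_0\delta^\top\Lambda\delta/\tau$ of order $o(n)$, and version (b) allows every $\delta$.
\end{remark}

\subsection{Useful results}

\begin{lemma}[\citealp{wx}, Theorem 1 and Corollary 1]\label{lem:wx}
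Under Assumptions~\ref{A1} and~\ref{A2},
\[
Ef\big(T_0/\sqrt{\Var T_0}\big)-Ef\big(G/(\sqrt2\tau)\big)\to0
\]
for every bounded $f$ with three bounded continuous derivatives. Every subsequential limit law is that of $(1-\sum_r\lambda_r^2)^{1/2}g_0+2^{-1/2}\sum_r\lambda_r(g_r^2-1)$, with independent standard normal $g_r$ and $\sum_r\lambda_r^2\le1$. In particular, it is continuous.
\end{lemma}

We use this lemma together with the elementary formulas
\[
\Var T_0=2\tau^2n_0^2\Big\{\frac1{n_1(n_1-1)}+\frac2{n_1n_2}+\frac1{n_2(n_2-1)}\Big\}\sim2\tau^2,\qquad EG^4=12\tau^4+48\tr(U^4).
\]
All moments of $G/\tau$ are bounded, so its limit laws have mean $0$ and variance $2$. The formula for $EG^4$ and Lyapunov's theorem show that $G/(\sqrt2\tau)\dto N(0,1)$ if and only if \eqref{C1} holds.

\begin{lemma}\label{lem:classic}
The following inequalities hold.
\begin{enumerate}
\item[(a)] \citep[Theorem 4]{hoeffding} The fourth moment of the sum of a sample from a finite population is no larger without replacement than with replacement.
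\item[(b)] \citep{maurer} The mean $\bar y$ of $m$ i.i.d.\ nonnegative variables satisfies $P(\bar y\le Ey_1-t)\le\exp\{-mt^2/(2Ey_1^2)\}$ for $t>0$.
\item[(c)] \citep{rogozin} Let $y_1,\dots,y_n$ be i.i.d.\ with $\sup_tP(t\le y_1\le t+h)\le1/2$. For $\lambda\ge h>0$, $\sup_tP(t\le\sum_iy_i\le t+\lambda)\le A\lambda/(h\sqrt n)$, where $A$ is an absolute constant.
\item[(d)] \citep{gebelein} If $g,g'$ are jointly normal and standardized with correlation $r$, then $|\Cov\{f(g),f(g')\}|\le|r|\Var f(g)$.
\end{enumerate}
\end{lemma}

We also use the Paley--Zygmund and Efron--Stein inequalities, and the hypercontractive bound $\|P\|_4\le3\|P\|_2$ for Gaussian polynomials $P$ of degree at most two.

\section{Proofs}\label{app:B}

\subsection{Auxiliary lemmas}

Assumptions~\ref{A1}--\ref{A3} are in force in this subsection. When one coordinate $j$ is fixed we drop its index, so that the $x_i$ are scalars with variance $u$ and $Ex_i^4\le\kappa u^2$. All bounds are uniform in $j$. Each of $s_1,s_2,s,v$ is within a constant multiple of $u/\sqrt n$ of $u$ in $L^2$. Also $\|Z\|_4\lesssim\sqrt u$, and $Z/\sqrt u\dto N(0,1)$ uniformly in $j$ by Lyapunov's theorem.

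With $c_n=1/\{n(n-1)\}$, we have $W=1-u+c_n\sum_{i<i'}(x_i-x_{i'})^2$. For a set $I$ of indices, let $W^I$ be this expression with all pairs that meet $I$ deleted. Then $W^I$ decreases as $I$ grows, and it is independent of $(x_i)_{i\in I}$.

\begin{lemma}\label{lem:W}
Fix $q\ge1$.
\begin{enumerate}
\item[(a)] $E(W^I)^{-q}\lesssim1$ whenever $n-|I|\ge n/(3\kappa)$.
\item[(b)] $W\ge V/2$. The variables $(Z^4+s^2)V^{-q}/u^2$ have expectation $\lesssim1$ and are uniformly integrable for large $n$.
\item[(c)] $\|V^{-1}-W^{-1}\|_2\lesssim u/n$, and $\|(W^I)^{-1}-W^{-1}\|_2\lesssim u/n$ for $|I|\le2$.
\item[(d)] $\|W^{-1}-1\|_2\lesssim u/\sqrt n$. The same holds with $W$ replaced by $V$, or by $W^I$ with $|I|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Form $m=\lfloor(n-|I|)/2\rfloor$ disjoint pairs outside $I$. Let $d_1,\dots,d_m$ be their differences divided by $\sqrt{2u}$, and put $\bar d=m^{-1}\sum_td_t^2$. The centered sum of squares of $(x_i)_{i\notin I}$ is at least $mu\bar d$. Hence
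\[
W^I\ge1-u+c_n(n-|I|)mu\bar d\ge1-u+cu\bar d .
\]
Under Assumption~\ref{A3}(a), $(1-u)^{-1}=e^{o(n)}$, while $P(\bar d\le1/2)\le e^{-cn}$ by Lemma~\ref{lem:classic}(b). The claim follows in this case. Under Assumption~\ref{A3}(b), $d_1$ has a bounded density. For $m\ge4q$, the inequality of arithmetic and geometric means and Jensen's inequality give
\[
E\bar d^{-q}\le(E|d_1|^{-2q/m})^m\le(E|d_1|^{-1/2})^{4q}\lesssim1 .
\]
The claim now follows from $W^I\ge\min(1,c\bar d)$.

(b) The first statement follows from $(n-1)v\ge(n-2)s$. Let $I_1=\{1,\dots,\lfloor n_1/2\rfloor\}$ and let $I_2$ be its complement in $\{1,\dots,n\}$. Put $F_1=W^{I_1\cup\{i>n_1\}}$ and $F_2=W^{I_2}$. Since
\[
s\ge\frac1{(n-2)n_1}\sum_{i<i'\le n_1}(x_i-x_{i'})^2,
\]
we have $V\ge\max(F_1,F_2)$. Using also $s\le(n-2)^{-1}\sum_ix_i^2$,
\[
\frac{Z^4+s^2}{u^2V^q}\lesssim\sum_{r=1}^2\Big\{\Big(\sum_{i\in I_r}\frac{a_ix_i}{\sqrt u}\Big)^4+\Big(\sum_{i\in I_r}\frac{x_i^2}{nu}\Big)^2\Big\}F_r^{-q}.
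\]
The expression in braces is independent of $F_r$ and has bounded mean. Its first term is uniformly integrable, because the inner sum is asymptotically normal and its fourth cumulant is $O(1/n)$. So is the second term, because the inner sum has bounded mean and variance $O(1/n)$. Part (a) completes the proof.

(c) The first bound follows from \eqref{eq:VW} and (b). For the second,
\[
0\le(W^I)^{-1}-W^{-1}\le c_n\sum_{\{i,i'\}\cap I\ne\emptyset}\frac{(x_i-x_{i'})^2}{(W^{I\cup\{i,i'\}})^2}.
\]
There are at most $2n$ summands. Each has $L^2$ norm $\lesssim u$, by independence and (a).

(d) The Efron--Stein inequality and (c) give $\Var(W^{-1})\le\sum_iE\{W^{-1}-(W^{\{i\}})^{-1}\}^2\lesssim u^2/n$. Also $|EW^{-1}-1|\le\|W-1\|_2\|W^{-1}\|_2\lesssim u/\sqrt n$. The other two bounds follow from (c).
\end{proof}

\begin{lemma}\label{lem:K}
Let $K_{ii'}=\sum_jw_jx_{ij}x_{i'j}$. Then
\[
\Big\|\sum_jw_jC_j\Big\|_2\le8\|K_{12}\|_2\lesssim\frac\tau{\sqrt n}+\sqrt{\tau B}+B .
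\]
If the variables $x_{1j}^4/u_j^2$ are uniformly integrable, then $\|K_{12}\|_2=o(\tau+B)$.
\end{lemma}

\begin{proof}
We use the four-index form of the Chen--Qin statistic, as in \citet{fs}. The sum $\sum_jw_jC_j$ is $n_0$ times the average of
\begin{equation}\label{eq:h}
h=\sum_jw_j(x_{ij}-x_{rj})(x_{i'j}-x_{r'j})
\end{equation}
over distinct $i,i'\le n_1$ and distinct $r,r'>n_1$. Exchanging $x_i$ with $x_r$, or $x_{i'}$ with $x_{r'}$, changes the sign of $h$ and leaves the $w_j$ unchanged. Two terms of the average are therefore orthogonal unless both $\{i,r\}$ and $\{i',r'\}$ meet the four indices of the other term. The proportion of such pairs of terms is at most
\[
\frac2{n_1(n_1-1)}+\frac8{n_1n_2}+\frac2{n_2(n_2-1)}\le\frac4{n_0^2}.
\]
Since $\|h\|_2\le4\|K_{12}\|_2$, the first inequality follows.

Now fix a coordinate. Put $F=W^{\{1,2\}}$ and $\alpha_t=c_n\{x_t^2+\sum_{r\ge3}(x_t-x_r)^2\}$ for $t=1,2$. Then $W=F+\alpha_1+\alpha_2-2c_nx_1x_2$. Write $w=e_0+e_1+e_2+e_3+e_4$, where
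\begin{gather*}
e_0=\frac1F-1,\qquad e_t=\frac1{F+\alpha_t}-\frac1F\quad(t=1,2),\qquad e_4=\frac1W-\frac1{F+\alpha_1+\alpha_2},\\
e_3=\frac1{F+\alpha_1+\alpha_2}-\frac1{F+\alpha_1}-\frac1{F+\alpha_2}+\frac1F
=\frac{\alpha_1\alpha_2(2F+\alpha_1+\alpha_2)}{F(F+\alpha_1)(F+\alpha_2)(F+\alpha_1+\alpha_2)} .
\end{gather*}
With $\pi_t=\alpha_t/(F+\alpha_t)\le1$,
\begin{equation}\label{eq:e}
e_t^2\le\frac{\pi_t\alpha_t}{F^3}\quad(t=1,2),\qquad e_3^2\le\frac{4\pi_1\alpha_1\alpha_2}{F^4},\qquad |e_4|\le\frac{2c_n|x_1x_2|}{F^2}.
\end{equation}
We claim that
\begin{equation}\label{eq:mom}
E(x_1^2\alpha_1F^{-3})\lesssim u^2/n,\qquad E(x_1^2x_2^2\alpha_1\alpha_2F^{-4})\lesssim u^4/n^2 .
\end{equation}
To see this, insert $\alpha_t\le3c_n\sum_{r\ge3}(x_t^2+x_r^2)$ and expand. Each monomial involves at most the variables $x_1,x_2,x_r,x_{r'}$, and has degree at most four in each. Bound $F$ below by $W^{\{1,2,r,r'\}}$, which is independent of the monomial, and apply Lemma~\ref{lem:W}(a). This proves \eqref{eq:mom}.

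Restore the index $j$ and write $K_{12}=\sum_{t=0}^4K^{(t)}$ with $K^{(t)}=\sum_je_{tj}x_{1j}x_{2j}$. The $e_{0j}$ are independent of $(x_1,x_2)$, so Lemma~\ref{lem:W}(d) gives
\[
E(K^{(0)})^2=\sum_{j,l}Q_{jl}^2E(e_{0j}e_{0l})\lesssim\tau^2/n .
\]
The vector $(e_{1j}x_{1j})_j$ is independent of $x_2$. By \eqref{eq:e} and \eqref{eq:mom},
\[
E(K^{(1)})^2\le\|Q\|\sum_jE(e_{1j}^2x_{1j}^2)\lesssim\tau B ,
\]
and the same holds for $K^{(2)}$. Minkowski's inequality gives $\|K^{(3)}\|_2\lesssim\sum_ju_j^2/n=B$ and $\|K^{(4)}\|_2\lesssim B/n$. This proves the second inequality.

Suppose finally that the $x_{1j}^4/u_j^2$ are uniformly integrable. Divide the integrands in \eqref{eq:mom} by $u^2/n$ and $u^4/n^2$, respectively. The expansion above bounds them by constant multiples of averages of products of independent, uniformly integrable factors. They are therefore uniformly integrable. Moreover, $\pi_t\to0$ in probability uniformly in $j$, because $E\alpha_t\lesssim1/n$ and $EF^{-1}\lesssim1$. Keeping the factors $\pi_t$ in \eqref{eq:e} thus multiplies the bounds for $K^{(1)},K^{(2)},K^{(3)}$ by $o(1)$.
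\end{proof}

\begin{lemma}\label{lem:L}
Let $\omega^2=(n-1)^{-1}\sum_i(\eta_i-\bar\eta)^2$.
\begin{enumerate}
\item[(a)] $E(T_0\mid\F)=E(L\mid\F)=E(T_0L\mid\F)=0$, $E(L^2\mid\F)=\omega^2$, and $E(L^4\mid\F)\lesssim\omega^4$.
\item[(b)] $P(\omega^2+H^2>2t^2)\lesssim P(|L+H|>t)$ for all $t>0$.
\item[(c)] For any i.i.d.\ variables $\eta_i$, condition \eqref{C3} is equivalent to $\omega=o_P(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Represent $T_0$ by \eqref{eq:h} with all weights equal to one. Any single index misses one of the pairs $\{i,r\}$ and $\{i',r'\}$. Exchanging that pair shows that $E(T_0\mid\F)=0$ and $E(T_0\eta_t\mid\F)=0$ for each $t$. Next, $L=n_0^{-1/2}\sum_{i\le n_1}(\eta_i-\bar\eta)$ is, given $\F$, a multiple of the sum of a sample drawn without replacement. This gives its first two conditional moments. By Lemma~\ref{lem:classic}(a),
\[
n_0^2E(L^4\mid\F)\le\sum_i(\eta_i-\bar\eta)^4+3\Big\{\sum_i(\eta_i-\bar\eta)^2\Big\}^2\le4n^2\omega^4 ,
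\]
and $n\le2\kappa n_0$.

(b) Since $H$ is $\F$-measurable, $L+H$ has conditional second moment $\omega^2+H^2$ and conditional fourth moment $\lesssim(\omega^2+H^2)^2$. The Paley--Zygmund inequality gives $P\{2(L+H)^2\ge\omega^2+H^2\mid\F\}\ge c$. Integrate this over the event $\omega^2+H^2>2t^2$.

(c) Taking Laplace transforms shows that a sum of $m$ i.i.d.\ nonnegative variables $y_i$ tends to zero in probability if and only if $mE\min(1,y_1)\to0$. For every real $z$,
\[
\frac12\sum_{t\le n/2}(\eta_{2t-1}-\eta_{2t})^2\le(n-1)\omega^2\le\sum_i(\eta_i-z)^2 .
\]
Divide by $n\tau^2$. The left inequality shows that $\omega=o_P(\tau)$ implies \eqref{C3}. Conversely, under \eqref{C3}, Fubini's theorem provides numbers $z=z_n$ with $E\min\{n,(\eta_1-z)^2/\tau^2\}\to0$. The right inequality then gives $\omega=o_P(\tau)$.
\end{proof}

\begin{lemma}\label{lem:H}
The following statements hold.
\begin{enumerate}
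\item[(a)] $\|H^+\|_2$, $E|H|$ and $E\max_i(\xi_i+b)$ are all $\lesssim\rho$, and $\rho\lesssim\sqrt n\,b$.
\item[(b)] If $\rho>b$, then $P(H\ge\rho/3)\ge c$.
\item[(c)] If $b=o(\tau)$, then \eqref{C4}, $\rho=o(\tau)$ and $H=o_P(\tau)$ are equivalent.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\theta\ne0$. On $[-2,\infty)$, the function $\phi(y)$ lies between two absolute multiples of $\min(|y|,y^2)$. The map $r\mapsto E\phi(\xi_1/r)$ is continuous and decreases to zero, so $\rho$ is well defined. Since $E\xi_1=0$,
\[
Ee^{H/r}=\{1+E\phi(\xi_1/r)\}^n .
\]

(a) We have $Ee^{H/\rho}\le e$, which bounds $\|H^+\|_2$ and $E|H|=2EH^+$. Also $E\max_i\xi_i\le\rho+nE(\xi_1;\xi_1>\rho)\lesssim\rho$. For $r\ge b$ we have $nE\phi(\xi_1/r)\lesssim nE\xi_1^2/r^2\le\kappa nb^2/r^2$, which gives the last bound.

(b) If $\rho>b$, then $nE\phi(\xi_1/\rho)=1$, and so $Ee^{H/\rho}\ge2$. Since $\phi(2y)\lesssim\phi(y)$ for $y\ge-1$, we also have $Ee^{2H/\rho}\lesssim1$. The Paley--Zygmund inequality gives $P(e^{H/\rho}\ge3/2)\ge c$.

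(c) The last two conditions are equivalent by (a) and (b). Let $f(r)=nE\min(|\xi_1|/r,\xi_1^2/r^2)$. For fixed $\epsilon\in(0,1)$ we have $f(\epsilon\tau)\le\epsilon^{-2}f(\tau)$, so \eqref{C4} implies $\rho\le\epsilon\tau$ for large $n$. Conversely, if $\rho\le\tau$, then $f(\tau)\le(\rho/\tau)f(\rho)\lesssim\rho/\tau$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:var}}\label{pf:var}

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the two group indicators, and let $\Pi^\perp=I_n-\Pi$. For symmetric $n\times n$ matrices $M$ define the seminorm
\[
\mathcal N(M)=(n-2)^{-1}\min_{t\in\mathbb R}\|\Pi^\perp(M-tI_n)\Pi^\perp\|_F .
\]
Then $\hat\tau=\mathcal N(\hat M)$, where $\hat M_{ii'}=\sum_jx_{ij}x_{i'j}/V_j$. Write $\hat M=M^0+K+K'$, where $M^0_{ii'}=x_i^\top x_{i'}$, $K$ is as in Lemma~\ref{lem:K}, and $K'$ has the weights $V_j^{-1}-W_j^{-1}$. By Lemma~\ref{lem:W} and the Cauchy--Schwarz inequality,
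\begin{align*}
E\|K'\|_F&\le\sum_jE\Big\{|V_j^{-1}-W_j^{-1}|\sum_ix_{ij}^2\Big\}\lesssim nB,\\
E\|\diag(K)\|_F&\le\sum_jE\Big\{|w_j|\Big(\sum_ix_{ij}^4\Big)^{1/2}\Big\}\lesssim nB .
\end{align*}
The off-diagonal part of $K$ has expected Frobenius norm at most $n\|K_{12}\|_2$. Since $B=o(\tau)$, Lemma~\ref{lem:K} gives $\hat\tau=\mathcal N(M^0)+o_P(\tau)$.

Let $O$ be the off-diagonal part of $M^0$, and put $M=O+\diag(\zeta_1,\dots,\zeta_n)$. Then $\mathcal N(M)=\mathcal N(M^0)$ and $\tr M=0$. We have $\|M-\Pi^\perp M\Pi^\perp\|_F\le2\|M\Pi\|_F$ and $|\tr(\Pi^\perp M\Pi^\perp)|=|\tr(M\Pi)|\le\sqrt2\|M\Pi\|_F$. Hence
\[
\big|(n-2)\mathcal N(M)-\|M\|_F\big|\le3\|M\Pi\|_F .
\]
Now $E(O^2)=(n-1)\tau^2I_n$ and $\Pi_{ii}\le\kappa/n$, so $\|M\Pi\|_F/(\tau+\psi)=O_P(\sqrt n)$. Also $\|M\|_F^2=\|O\|_F^2+n^2\psi^2$. The $U$-statistic $c_n\|O\|_F^2$ has mean $\tau^2$. By Assumption~\ref{A1} and Remark~\ref{rem:ass}, its variance is at most
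\[
\frac2nE(x_1^\top x_2)^4\le\frac{2\kappa}nE(x_2^\top Qx_2)^2\le\frac{2\kappa^2\tau^4}n .
\]
This proves the expansion of $\hat\tau^2$. Lemma~\ref{lem:L}(c), applied to the variables $|x_i|^2/\sqrt n$, shows that $\psi=o_P(\tau)$ is equivalent to \eqref{eq:V}. \qed

\subsection{Proof of Lemma~\ref{lem:N}}\label{pf:N}

By \eqref{eq:beta}, $N=N_1+N_2+N_3-\beta(J_1-J_2)$, where
\[
N_1=\sum_jw_jC_j,\qquad N_2=\beta\sum_jw_j(s_{1j}-s_{2j}),\qquad N_3=2\sum_jw_j\theta_jZ_j .
\]
The $w_j$ are $\F$-measurable, and each of $C_j$, $s_{1j}-s_{2j}$, $Z_j$ and $J_1-J_2$ averages to zero over the orderings. Thus $E(N\mid\F)=0$.

Write $\|A\|_*=E\{E(A^2\mid\F)^{1/2}\}$, a norm between $\|A\|_1$ and $\|A\|_2$. Lemma~\ref{lem:K} bounds $\|N_1\|_2$, and $EJ_g^2=2\tau^2/\{n_g(n_g-1)\}$. By Lemma~\ref{lem:W}(d),
\[
\|N_2\|_*\le\sum_j\|w_j\|_2\|s_{1j}-s_{2j}\|_2\lesssim B .
\]
Next, $N_3=2\sum_ia_iy_i$ with $y_i=\sum_j\theta_jw_jx_{ij}$, so that $E(N_3^2\mid\F)\le4(n-1)^{-1}\sum_iy_i^2$. Split $y_i=y_i'+y_i''$, where $y_i'=\sum_j\theta_j\{(W_j^{\{i\}})^{-1}-1\}x_{ij}$. The coefficients in $y_i'$ are independent of $x_i$. Hence $E(y_i')^2\lesssim\|Q\|\,|\theta|^2/n\le\tau b$. By the Cauchy--Schwarz inequality,
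\[
(y_i'')^2\le n(\xi_i+b)\Delta_i,\qquad \Delta_i=\sum_j\{W_j^{-1}-(W_j^{\{i\}})^{-1}\}^2,
\]
and $E\Delta_i\lesssim B/n$ by Lemma~\ref{lem:W}(c). Lemma~\ref{lem:H}(a) now gives
\[
\|N_3\|_*\lesssim\sqrt{\tau b}+\Big\{E\max_i(\xi_i+b)\Big\}^{1/2}\Big(\sum_iE\Delta_i\Big)^{1/2}\lesssim\sqrt{\tau b}+\sqrt{\rho B}.
\]
Adding these bounds proves the assertion about $N$.

For $\Err$, let $\bar x_j=n^{-1}\sum_ix_{ij}$. The variable
\begin{equation}\label{eq:ms}
m_j-s_j=(Z_j^2+n\bar x_j^2-2s_j)/n
\end{equation}
has mean zero and $L^2$ norm $\lesssim u_j/n$. The first sum in $\Err$ therefore has mean zero and $L^2$ norm $\lesssim b$. By H\"older's inequality and Lemma~\ref{lem:W}(c), the variables $(n-1)u_j^{-3/2}Z_j(V_j^{-1}-W_j^{-1})$ are bounded in $L^{4/3}$. By \eqref{eq:VW} they converge in law, uniformly in $j$, to $g(g^2-1)$ with $g\sim N(0,1)$. Their means thus tend to zero uniformly. Since $n^{-1}\sum_j|\theta_j|u_j^{3/2}\le\sqrt{bB}$, both assertions about $\Err$ follow. \qed

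\subsection{Proof of Lemma~\ref{lem:R}}\label{pf:R}

Lemma~\ref{lem:W}(b) gives $ER\lesssim B$. Also $E\{(V_j-1)^2/V_j\}\le\|V_j-1\|_2\|V_j^{-1}-1\|_2\lesssim1/n$, so $ER_\theta\lesssim b$.

For the lower bounds we use the following fact. A weighted average of indicators of events, each of probability at least $1/3$, is at least $1/6$ with probability at least $1/6$. This holds because the average lies in $[0,1]$ and has mean at least $1/3$.

Let $A_j=\{Z_j^2\le u_j/4,\ u_j/2\le s_j\le2u_j\}$. Uniformly in $j$, $P(A_j)\to P(\chi_1^2\le1/4)>1/3$. On $A_j$ we have $W_j\le V_j\le2$ and $(Z_j^2-s_j)^2\ge u_j^2/16$. Hence $R\ge(64n)^{-1}\sum_ju_j^21_{A_j}$, and $P(R\ge B/384)\ge1/6$.

Under Assumption~\ref{A4}(b), $u_j\ge1/(1+\kappa)$, so the $x_{1j}$ have uniformly bounded densities. The set $\{x:t\le x^2\le t+h\}$ has length at most $2\sqrt h$. Lemma~\ref{lem:classic}(c) therefore applies to the $x_{ij}^2$ with a fixed $h>0$. It gives a constant $c'>0$ such that $P(|m_j-u_j|\le2c'/\sqrt n)\le1/2$ for large $n$. By \eqref{eq:ms}, the event $A_j'=\{|V_j-1|\ge c'/\sqrt n,\ V_j\le2\}$ then has probability at least $1/3$ for large $n$. The claim follows from $R_\theta\ge c'^2(2n)^{-1}\sum_j\theta_j^21_{A_j'}$. \qed

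\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Under either version of Assumption~\ref{A4}, condition \eqref{C2} is equivalent to $B+b=o(\tau)$.

\emph{Sufficiency.} Suppose that \eqref{C2}--\eqref{C4} hold. Lemma~\ref{lem:H}(c) gives $\rho=o(\tau)$ and $H=o_P(\tau)$. Lemma~\ref{lem:L}(a) and (c) give $L=o_P(\tau)$. By Lemmas~\ref{lem:N} and~\ref{lem:R}, the terms $N,R,R_\theta,\Err$ are $o_P(\tau)$. Hence
\begin{equation}\label{eq:equiv}
Y_n=T_0+o_P(\tau).
\end{equation}
The limit laws in Lemma~\ref{lem:wx} are continuous, so the approximation in part 2 follows. If \eqref{C1} also holds, the limit is normal.

\emph{Necessity.} Each of the two convergence statements implies that
\begin{equation}\label{eq:P}
Y_n/\tau\text{ is tight, and all its subsequential limit laws have mean $0$ and variance $2$.}
\end{equation}
We show that \eqref{eq:P} implies \eqref{C2}--\eqref{C4}. This is enough for part 2. In part 1 it gives \eqref{eq:equiv}, and then Lemma~\ref{lem:wx} gives $G/(\sqrt2\tau)\dto N(0,1)$, which is \eqref{C1}. Put $\varsigma=\tau+B+b$.

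\emph{Step 1: all terms have order at most $\varsigma$.} By \eqref{eq:dec}, \eqref{eq:P} and Lemmas~\ref{lem:N} and~\ref{lem:R},
\[
L+H=O_P(\varsigma+\sqrt{\rho\varsigma}).
\]
By Lemma~\ref{lem:L}(b), $\omega$ and $H$ have the same order. By Lemma~\ref{lem:H}(b), either $\rho=b\le\varsigma$ or $P(H\ge\rho/3)\ge c$. It follows that $\rho=O(\varsigma+\sqrt{\rho\varsigma})$, and so $\rho=O(\varsigma)$. Put $M=T_0+L+N$ and $\sigma^2=E(M^2\mid\F)$. We now have $E(M\mid\F)=0$ and $\sigma=O_P(\varsigma)$.

\emph{Step 2: the mean of the limit forces \eqref{C2}.} Take any subsequence along which
\[
\varsigma^{-1}(Y_n,M,\sigma,H,R+R_\theta,\Err)\dto(Y_\infty,M_\infty,\sigma_\infty,H_\infty,R_\infty,\Err_\infty).
\]
Then $Y_\infty=M_\infty+H_\infty+R_\infty+\Err_\infty$. We examine the means of these variables.
\begin{itemize}
\item By \eqref{eq:P} and $\tau\le\varsigma$, $EY_\infty=0$.
\item By Lemma~\ref{lem:N}, $\Err/\varsigma$ is uniformly integrable and $E\Err_\infty=0$.
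\item $R_\infty$ is nonnegative, and it is integrable by Lemma~\ref{lem:R} and Fatou's lemma.
\item By Lemma~\ref{lem:H}(a), $H^+/\varsigma$ is uniformly integrable. Since $EH^-=EH^+$, Fatou's lemma gives $EH_\infty^-\le EH_\infty^+<\infty$. Thus $EH_\infty\ge0$.
\end{itemize}
It follows that $M_\infty$ is integrable. Let $f$ be continuous with compact support. The variable $Mf(\sigma/\varsigma)/\varsigma$ has mean zero and is bounded in $L^2$. Hence $E\{M_\infty f(\sigma_\infty)\}=0$, and letting $f\uparrow1$ gives $EM_\infty=0$.

Therefore $ER_\infty=-EH_\infty\le0$, so that $R_\infty=0$. The subsequence was arbitrary, and hence $R+R_\theta=o_P(\varsigma)$. Lemma~\ref{lem:R} gives $B=o(\varsigma)$. It also gives $b=o(\varsigma)$ under Assumption~\ref{A4}(b), and under Assumption~\ref{A4}(a) this holds by hypothesis. Thus $B+b=o(\tau)$, which is \eqref{C2}.

\emph{Step 3: the variance of the limit forces \eqref{C3} and \eqref{C4}.} Now $\varsigma\sim\tau$ and $\rho=O(\tau)$. With $A=L+H$, Lemmas~\ref{lem:N} and~\ref{lem:R} give $Y_n=T_0+A+o_P(\tau)$. Take any subsequence along which
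\[
\tau^{-1}(T_0,A,\omega,H)\dto(T_\infty,A_\infty,\omega_\infty,H_\infty).
\]
By Lemma~\ref{lem:wx} and \eqref{eq:P}, $ET_\infty^2=E(T_\infty+A_\infty)^2=2$. In particular, $A_\infty$ is square integrable.

Let $f$ be continuous with compact support in $\mathbb R^2$. By Lemma~\ref{lem:L}(a), $\tau^{-2}T_0Af(\omega/\tau,H/\tau)$ has mean zero. It is bounded in $L^{4/3}$, because $T_0/\tau$ is bounded in $L^2$ and $Af(\omega/\tau,H/\tau)/\tau$ is bounded in $L^4$. Passing to the limit and letting $f\uparrow1$ gives $E(T_\infty A_\infty)=0$. Hence $2=2+EA_\infty^2$, and $A_\infty=0$.

We have shown that $L+H=o_P(\tau)$. By Lemma~\ref{lem:L}(b), both $\omega$ and $H$ are $o_P(\tau)$. Lemmas~\ref{lem:L}(c) and~\ref{lem:H}(c) give \eqref{C3} and \eqref{C4}. \qed

\subsection{Proof of Corollary~\ref{cor:power}}\label{pf:power}

It suffices to treat an arbitrary sequence $\delta=\delta_n$. By Lemma~\ref{lem:H}(a), $b\le\rho\lesssim|\theta|^2/\sqrt n$. Together with Lemmas~\ref{lem:N} and~\ref{lem:R}, this shows that $H,N,R,R_\theta,\Err$ are $o_P(\tau+|\theta|^2)$. Next,
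\[
L=\beta n_0^{-1/2}\sum_ia_i|x_i|^2+2\theta^\top Z .
\]
Given $\F$, the first term has second moment $\lesssim\psi^2$, so it is $o_P(\tau)$ by \eqref{eq:V}. The second term has variance at most $4\|Q\|\,|\theta|^2$, which is $o(\tau)|\theta|^2$ by \eqref{C1}. Hence
\[
T_n=T_0+|\theta|^2+o_P(\tau+|\theta|^2).
\]
Also $T_0/(\sqrt2\tau)\dto N(0,1)$, and $\hat\tau/\tau\to1$ in probability by Proposition~\ref{prop:var}. The conclusion follows along every subsequence on which $|\theta|^2/\tau$ converges in $[0,\infty]$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{pf:gauss}

Here $Z\sim N_p(0,Q)$ is independent of $(s_j)_j$, and $(n-2)s_j/u_j\sim\chi^2_{n-2}$. Put
\[
y_j=s_j-u_j,\qquad t_j=y_j/V_j,\qquad h_j=Z_j^2-u_j+2\theta_jZ_j,\qquad B_*=\frac1n\sum_ju_j^2(1+\theta_j^2).
\]
By \eqref{eq:VW}, $Y_n=\sum_j\{h_j-(1+\theta_j^2)y_j\}(1-t_j)=P_0+P_1+P_2$, where
\[
P_0=\sum_jh_j-\sum_j(1+\theta_j^2)y_j,\qquad P_1=-\sum_jh_jt_j,\qquad P_2=\sum_j(1+\theta_j^2)\frac{y_j^2}{V_j}.
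\]
The term $P_0$ is a centered Gaussian polynomial of degree two, with variance
\begin{equation}\label{eq:s0}
\sigma_0^2=2\tau^2+4\theta^\top Q\theta+\frac2{n-2}\sum_{j,l}(1+\theta_j^2)(1+\theta_l^2)Q_{jl}^2 .
\end{equation}
Since $V_j\ge\min(1,s_j/u_j)$, the moments of the chi-square law give $\|y_j\|_8+\|t_j\|_8\lesssim u_j/\sqrt n$. Also $E(y_j^2/V_j)\ge(E|y_j|)^2/EV_j\ge cu_j^2/n$. Thus $cB_*\le EP_2\le\|P_2\|_4\lesssim B_*$. Given $(s_j)_j$, the term $P_1$ is a centered Gaussian polynomial of degree two, with variance at most $2\sum_{j,l}Q_{jl}^2|t_jt_l|+4\tau\sum_j\theta_j^2t_j^2$. Hypercontractivity and Minkowski's inequality give $\|P_1\|_4^2\lesssim\tau^2/n+\tau B_*$.

If $\theta^\top Q\theta=o(\tau^2)$ and \eqref{eq:gauss} holds, these bounds and $\Cov(y_j,y_l)=2Q_{jl}^2/(n-2)$ show that
\[
Y_n=|Z|^2-\tr Q+o_P(\tau).
\]
The leading term has the law of $G$, so \eqref{eq:clt} is then equivalent to \eqref{C1}.

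Conversely, assume \eqref{eq:clt} and put $\varsigma=\sigma_0+B_*\ge\tau$. We have $\|Y_n\|_4\lesssim\varsigma$. Uniform integrability gives $EY_n=o(\varsigma)$ and $EY_n^2=2\tau^2+o(\varsigma^2)$. Since $EY_n=EP_2\ge cB_*$, the first relation gives $B_*=o(\varsigma)$. Hence $\varsigma\sim\sigma_0$ and $\|Y_n-P_0\|_2=o(\sigma_0)$. The second relation now gives $\sigma_0^2\sim2\tau^2$. Thus $B_*=o(\tau)$, and \eqref{eq:s0} yields $\theta^\top Q\theta=o(\tau^2)$ and the second condition in \eqref{eq:gauss}. The preceding paragraph then gives \eqref{C1}. \qed

\subsection{Proof of Theorem~\ref{thm:crit}}\label{pf:crit}

Here $\beta=0$ and $\theta=0$, so $T_n=T_0+\sum_jw_jC_j+R$. The middle term is $o_P(\tau+B)$ by Lemma~\ref{lem:K}. It remains to show that $R=2B+o_P(\tau+B)$.

Write $R=(n-1)^{-1}\sum_ju_j^2r_j$ with $r_j=(Z_j^2-s_j)^2/(u_j^2V_jW_j)$, and put $\bar Z_j=Z_j/\sqrt{u_j}$. The $r_j$ are uniformly integrable by Lemma~\ref{lem:W}(b), and $r_j-(\bar Z_j^2-1)^2\to0$ in probability uniformly in $j$. Let $f_t(z)=\min\{t,(z^2-1)^2\}$. Since $E(g^2-1)^2=2$ for $g\sim N(0,1)$,
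\begin{equation}\label{eq:trunc}
\lim_{t\to\infty}\limsup_{n\to\infty}\max_j\big\{E|r_j-f_t(\bar Z_j)|+|Ef_t(\bar Z_j)-2|\big\}=0 .
\end{equation}
Fix $t$. Apply the bivariate central limit theorem along arbitrary sequences of pairs $(j,l)$ whose correlations converge. Together with Lemma~\ref{lem:classic}(d), this gives, uniformly in $j$ and $l$,
\[
|\Cov\{f_t(\bar Z_j),f_t(\bar Z_l)\}|\le t^2\frac{|Q_{jl}|}{\sqrt{u_ju_l}}+o(1).
\]
By the Cauchy--Schwarz inequality,
\[
\Var\Big\{\frac1n\sum_ju_j^2f_t(\bar Z_j)\Big\}\le\frac{t^2}{n^2}\sum_{j,l}u_ju_l|Q_{jl}|+o(B^2)\le\frac{t^2B\tau}n+o(B^2).
\]
Combining this with \eqref{eq:trunc} gives $R=2B+o_P(\tau+B)$. The two particular cases follow from Lemma~\ref{lem:wx}. \qed

\end{document}
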